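\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Fix}{Fix}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{Stable decomposition of reversible symplectic maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks with a built-in reversing symmetry $R$ represent maps in the form $R\circ g^{-1}\circ R\circ g$. Their universality rests on a theorem of Valperga, Webster, Turaev, Klein and Lamb, which asserts this decomposition for maps isotopic to the identity. We prove that, for linear anti-symplectic $R$, every reversible symplectic diffeomorphism of $\R^{2n}$ has such a decomposition near the original phase space once $n$ auxiliary degrees of freedom are added. This gives networks that are exactly reversible, exactly symplectic and $C^\infty$-universal in all dimensions. For other linear reversing symmetries we find the necessary and sufficient condition. Without auxiliary variables, the decomposition holds off a set of arbitrarily small measure. Such changes to the original statement are unavoidable: we show that it is true for $n=1$, false for every $n\ge2$, and false even up to small uniform errors for $n\ge3$.
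\end{abstract}

\noindent\textbf{Keywords:} structure-preserving learning, time-reversal symmetry, universal approximation, anti-symplectic involutions

\section{Introduction}\label{sec:intro}

A structure-preserving neural network has two tasks. Each map it produces must carry the structure exactly, and these maps together must approximate every target that carries it. This paper is about meeting both requirements for time-reversibility, a symmetry shared by many models in mechanics \citep{LR}.

Let $R$ be a linear involution of $\R^d$. A diffeomorphism $\T$ of $\R^d$ is \emph{$R$-reversible} if $R\circ\T=\T^{-1}\circ R$. When $d=2n$, a map is \emph{symplectic} if it preserves $\omega=\sum dq_i\wedge dp_i$, and \emph{anti-symplectic} if it pulls $\omega$ back to $-\omega$. Every linear anti-symplectic involution becomes the reversal of momenta
\begin{equation}\label{eq:R}
R(q,p)=(q,-p)
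\end{equation}
in suitable linear symplectic coordinates \citep{AF}.

\citet{V} introduced networks that are reversible by design, because they have the form
\begin{equation}\label{eq:dec}
\T=R\circ g^{-1}\circ R\circ g .
\end{equation}
Their Theorem~3.1 states that \eqref{eq:dec} can be solved for a diffeomorphism $g$ of $\R^d$ whenever $\T$ is isotopic to the identity through reversible maps, and that $g$ can be taken symplectic when $\T$ is. The proof obtains $g$ from the flow of a time-dependent vector field. It applies when that field is complete, for example when the isotopy has compact support. Completeness does not follow from the stated hypothesis, and we shall see that the conclusion can fail. The question of which reversible maps can be learned therefore remains.

We answer it with two decomposition theorems that assume neither an isotopy nor any bound at infinity. For the symmetry \eqref{eq:R} they apply to \emph{every} reversible symplectic diffeomorphism $\T$ of $\R^{2n}$. The main one, Theorem~\ref{thm:stable}, decomposes $\T\times\id$ on a neighbourhood of $\R^{2n}\times\{0\}$ in $\R^{4n}$. It leads to networks on the original phase space that have both structures exactly and approximate $\T$ with all derivatives on compact sets. The same theorem gives a necessary and sufficient condition when $R$ is symplectic or when there is no symplectic structure. The second, Theorem~\ref{thm:lusin}, solves \eqref{eq:dec} itself on a compact set, apart from a subset of arbitrarily small measure. It shows that the unmodified networks are universal in $L^p$ for all $p<\infty$.

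We then determine the dimensions in which \eqref{eq:dec} can always be solved globally for the symmetry \eqref{eq:R}: this is so if and only if $n=1$. For $n\ge3$ the unmodified networks are not even dense in the uniform norm on compact sets. All our counterexamples satisfy the isotopy hypothesis of \citet{V}.

\section{Setup}\label{sec:setup}

All maps are $C^\infty$ unless stated otherwise, and we often omit the sign $\circ$. The target is an $R$-reversible diffeomorphism $\T$ of $V=\R^d$, in one of three settings:
\begin{itemize}
\item[(A)] $\T$ is symplectic and $R$ is anti-symplectic, in which case we use the coordinates \eqref{eq:R};
\item[(S)] $\T$ and $R$ are both symplectic;
\item[(D)] no symplectic structure is given.
\end{itemize}
The word \emph{admissible} means symplectic in (A) and (S), and is no restriction in (D). Two linear involutions of the same kind are conjugate by an admissible linear map exactly when their fixed spaces have equal dimension. We put
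\[
S=R\circ\T,\qquad F=\Fix S .
\]
Reversibility says that $S$ is an involution, and it gives $\T S=R$. Equation \eqref{eq:dec} holds at a point $x$ if and only if $gS(x)=Rg(x)$. In (A) the submanifold $F$ is Lagrangian, so $\dim F=\dim\Fix R=n$.

The symplectic hypothesis space $\tilde{\mathbf H}_\ell$ of \citet{V} consists of the maps \eqref{eq:dec} in which $g$ is a composition of $\ell$ H\'enon maps $(x,y)\mapsto(y,-x+\nabla U(y))$ with polynomial $U$. We call the elements of $\bigcup_\ell\tilde{\mathbf H}_\ell$ \emph{reversible H\'enon networks}. We use three known facts throughout.
\begin{itemize}
\item[(F1)] \emph{Smith theory} \citep[Chapter III]{Br}. The set $F$ is a non-empty closed submanifold with the mod $2$ homology of a point, and $H^*(V/S,F;\Z/2)=0$. In particular $F$ is connected, and it is non-compact if $\dim F>0$.
\item[(F2)] \emph{Extension} \citep{Pa,Sch}. An orientation-preserving embedding into $V$ of a neighbourhood of a closed ball agrees on that ball with a compactly supported diffeomorphism. The latter can be taken symplectic if the embedding is.
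\item[(F3)] \emph{Approximation} \citep{Tu}. Every symplectic diffeomorphism $g$ of $\R^{2N}$ is a limit of compositions $g_j$ of polynomial H\'enon maps, uniformly on compact sets with all derivatives. Hence $Rg_j^{-1}Rg_j\to Rg^{-1}Rg$ in the same sense.
\end{itemize}

Universality of symplectic networks without a reversing symmetry is well understood \citep{Jin,Bu,Ta}. On the geometric side, \citet{PS} showed that a smooth family of actions of a compact group on a \emph{compact} manifold stays in one conjugacy class. \citet{KM} proved uniqueness of the anti-symplectic involution of monotone $S^2\times S^2$ that fixes a sphere. Smooth involutions of Euclidean space that cannot be linearised are classical \citep{Ma,Go}, and they already obstruct \eqref{eq:dec} in setting (D). Our examples are compatible with the standard symplectic form, and for $n\ge3$ they also obstruct approximation. We know of no earlier universality theorem that covers all reversible symplectic maps.

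\section{Reversible symplectic networks with auxiliary variables}

We first describe the networks, then prove the decomposition theorem behind them, and then deduce universality. The last subsection returns to networks without auxiliary variables.

\subsection{Projected networks}\label{sec:proj}

Consider setting (A). Give $V\times V$ the form $\omega\oplus\omega$ and the involution $\tilde R=R\oplus R$. Let $\Phi=(\Phi_1,\Phi_2)$ be an $\tilde R$-reversible symplectic diffeomorphism of $V\times V$, such as a reversible H\'enon network on $\R^{4n}$. We obtain a map $x\mapsto y$ on $V$ by eliminating $\mu$ from
\begin{equation}\label{eq:proj}
\Phi(x,\mu)=(y,-\mu).
\end{equation}
This is the symmetric projection of \citet{Ha}. \citet{JO} applied it, for small time steps, to the doubled phase space of \citet{Pi}, and showed that it preserves symplecticity.

\begin{dfn}
Fix $r>0$. Let $D_0$ be the set of $x$ for which $\Phi_2(x,\mu)+\mu=0$ has exactly one solution $\mu(x)$ with $|\mu|\le r$, and this solution is non-degenerate and has $|\mu(x)|<r$. Put $\hat\T(x)=\Phi_1(x,\mu(x))$. The \emph{projected network} $\Pi_r\Phi$ is the restriction of $\hat\T$ to $D=\{x\in D_0: R\hat\T(x)\in D_0\}$.
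\end{dfn}

By the implicit function theorem, $D$ is open and $\hat\T$ is smooth. Both structures hold exactly, whatever the parameters of $\Phi$. Indeed, pulling back $\omega\oplus\omega$ in \eqref{eq:proj} gives $\omega+\mu^*\omega=\hat\T^*\omega+\mu^*\omega$, so $\hat\T$ is symplectic. Reversibility of $\Phi$ turns \eqref{eq:proj} into $\Phi(Ry,-R\mu)=(Rx,R\mu)$, so $R\hat\T$ is an involution of $D$.

\subsection{Stable decomposition}

\begin{dfn}
The map $\T$ is \emph{stably decomposable} if there are a finite-dimensional vector space $W$, a linear involution $R_W$ of $W$ and an admissible diffeomorphism $g$ of $V\times W$ such that, with $\tilde R=R\oplus R_W$,
\begin{equation}\label{eq:stable}
\T\times\id_W=\tilde R\circ g^{-1}\circ\tilde R\circ g
\end{equation}
on a neighbourhood of $Z=V\times\{0\}$. In (A) and (S) we require $W$ to be symplectic and $R_W$ to be of the same kind as $R$.
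\end{dfn}

\begin{thm}\label{thm:stable}
Let $R$ be a linear involution of $V$ and $\T$ an $R$-reversible diffeomorphism.
\begin{itemize}
\item[(a)] In setting (A), $\T$ is always stably decomposable, with $(W,R_W)=(V,R)$.
\item[(b)] In settings (D) and (S), $\T$ is stably decomposable if and only if $\dim F=\dim\Fix R$ and the tangent bundle $TF$ is stably trivial, as a real bundle in (D) and as a symplectic bundle in (S).
\end{itemize}
\end{thm}

\begin{proof}
Equation \eqref{eq:stable} says that $g\Sigma_0=\tilde Rg$ near $Z$, where $\Sigma_0=S\times R_W$. If it holds, then along $F\times\{0\}$ the derivative of $g$ maps $TF\oplus\Fix R_W$ isomorphically onto $\Fix R\oplus\Fix R_W$. So the conditions in (b) are necessary. From now on we assume either (A) or these conditions. Fix $x_0\in F$. Then $DS(x_0)$ is admissibly conjugate to $R$.

\medskip
\noindent\emph{Step 1: doubling.} On $V\times V$, with coordinates $(u,v)$, introduce $x=u-v$ and $y=u+v$. In the latter coordinates define
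\[
\Sigma(x,y)=(Sy,Sx),\qquad G(x,y)=(\T x,y).
\]
Then $G\Sigma(x,y)=(Ry,R\T x)$. The map $(x,y)\mapsto(Ry,Rx)$ is $R\oplus(-R)$ in the coordinates $(u,v)$, so in these coordinates
\begin{equation}\label{eq:double}
G\Sigma=(R\oplus(-R))\,G,\qquad \Sigma(u,0)=(Su,0),\qquad D\Sigma(u,0)=DS(u)\oplus(-DS(u)).
\end{equation}
In the symplectic settings $\omega_u+\omega_v=\frac12(\omega_x+\omega_y)$, so $G$ is admissible.

Let $E$ be the bundle $TV$ over $(V,S)$ with the involution $DS$, and let $E^-$ be the same bundle with the involution $-DS$. A \emph{product bundle} is one isomorphic to $V\times W$ with an involution $S\times R_W$. By \eqref{eq:double}, the derivative of $G$ along $v=0$ identifies $E\oplus E^-$ with a product bundle.

\medskip
\noindent\emph{Step 2: $E^-$ becomes a product bundle after adding a product bundle.} In (A) and (S), choose a compatible complex structure on $E$ for which $DS$ is antilinear or linear, respectively. It is unique up to homotopy. A continuous equivariant complex isomorphism can be made smooth by approximation and averaging, and then symplectic by polar decomposition. So we may work with topological vector bundles.

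Let $\K^*$ be the representable $\Z/2$-equivariant cohomology theory $KR^*$ in (A), $K^*_{\Z/2}$ in (S), and $KO^*_{\Z/2}$ in (D) \citep{At,Se}. Triangulate $V$ equivariantly. We claim that
\begin{equation}\label{eq:two}
\text{multiplication by $2$ is bijective on $\K^*(V,F)$ and on $\K^*(V,x_0)$.}
\end{equation}
On either type of orbit $\K^*$ is finitely generated in each degree, so the theory $\K^*(\,\cdot\,;\Z/2)$ has finite $2$-groups as coefficients. A finite abelian $2$-group with an involution has an invariant filtration with quotients $\Z/2$. By (F1), both $H^*(F,x_0;\Z/2)$ and $H^*(V/S,F;\Z/2)$ vanish. Hence the Atiyah--Hirzebruch spectral sequences of $(F,x_0)$ and $(V,F)$ for this theory have zero $E_2$-terms. They converge because $V$ is finite-dimensional. Thus $\K^*(\,\cdot\,;\Z/2)$ vanishes on these two pairs, and so on $(V,x_0)$. This proves \eqref{eq:two}.

Let $e\in\K^0(V,x_0)$ be the reduced class of $E$. Let $\tau$ denote the tensor product with the sign representation, so that $\tau^2=1$ and $\tau e$ is the reduced class of $E^-$. Step~1 gives $e+\tau e=0$. We show that also $\tau e=e$.

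In (A), the complex structure is an isomorphism $E\to E^-$. In (D) and (S), write $E|_F=TF\oplus\nu$, where the involution is $+1$ on $TF$ and $-1$ on $\nu$. As an ordinary bundle this sum is trivial, and $TF$ is stably trivial, so $\nu$ is stably trivial too. Hence $e$ restricts to zero on $F$, and comes from $\K^0(V,F)$. Now $1-\tau$ acts as zero on the cohomology of free cells relative to their boundaries. Induction over the skeleta shows that $(1-\tau)^{d+1}=2^d(1-\tau)$ annihilates $\K^*(V,F)$. By \eqref{eq:two}, so does $1-\tau$.

In all cases $2e=0$, and \eqref{eq:two} gives $e=\tau e=0$. Since $V$ is finite-dimensional and $V$ and $F$ are connected, a null-homotopy of the stable classifying map of $E^-$ compresses into a finite Grassmannian. So there is a space $W_0$ with a linear involution $R_0$ such that $E^-\oplus(V\times W_0)$ is a product bundle.

\medskip
\noindent\emph{Step 3: in (A) one can take $W_0=0$.} This is a stable range argument; compare \citet{BM}. Step~2 identifies $E^-\oplus(V\times\C^k)$ with $V\times\C^{n+k}$, where the involution on the constant fibres is complex conjugation. The $k$ constant sections define an equivariant map $f$ from $V$ to the Stiefel manifold of $k$-frames in $\C^{n+k}$, and $E^-$ is the pull-back by $f$ of the quotient bundle. This Stiefel manifold is $2n$-connected. Its fixed set, the manifold of $k$-frames in $\R^{n+k}$, is $(n-1)$-connected.

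The connected non-compact $n$-manifold $F$ has the homotopy type of a complex of dimension at most $n-1$. So $f|_F$ is null-homotopic within the fixed set. The homotopy extends equivariantly to a null-homotopy of $f$, because the remaining cells are free and have dimension at most $2n$. Thus $E^-$ is a product bundle.

\medskip
\noindent\emph{Step 4: matching first derivatives.} Put $W=V\oplus W_0$ and $R_W=(-DS(x_0))\oplus R_0$. In (A) this pair is isomorphic to $(V,R)$. Steps~2 and~3 give admissible linear automorphisms $A(u)$ of $W$, smooth in $u\in V$, with
\begin{equation}\label{eq:frame}
\big((-DS(u))\oplus R_0\big)A(u)=A(Su)R_W,\qquad A(x_0)=I .
\end{equation}

We need the following cut-off device. Suppose that $h(u,w)$ is defined near $Z$ and that its derivatives of order at most $k$ vanish on $Z$. Then there is a function $\chi$, equal to $1$ near $Z$ and supported in the domain of $h$, for which $\|\chi h\|_{C^k(V\times W)}$ is as small as we wish. To see this, take a locally finite partition of unity $\{\rho_j\}$ on $V$ with compact supports, and a bump function $\beta$ on $W$ equal to $1$ near $0$. By Taylor's formula, $\|\rho_j(u)\beta(w/\epsilon)h\|_{C^k}=O(\epsilon)$ for each $j$. So $\chi=\sum_j\rho_j(u)\beta(w/\epsilon_j)$ works for small enough $\epsilon_j$. The same argument applies uniformly to a smooth family $h_t$, $t\in[0,1]$.

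Let $A_t(u)=A(x_0+t(u-x_0))$ and $C_t=(\partial_tA_t)A_t^{-1}$. In (D), cut off the vector field $(0,C_t(u)w)$, with $k=0$. In (A) and (S), let $H_t(u,\cdot)$ be the quadratic Hamiltonian of $C_t(u)$, cut off $H_t$ with $k=1$, and take the Hamiltonian vector field on $V\times W$. In each case we get a bounded, hence complete, field. It vanishes on $Z$ and has linearisation $0\oplus C_t(u)$ there. Its time-one map $\Psi$ is admissible, fixes $Z$ pointwise, and has $D\Psi(u,0)=I\oplus A(u)$. By \eqref{eq:double} and \eqref{eq:frame}, the involution
\[
\Sigma_1=\Psi^{-1}(\Sigma\times R_0)\Psi
\]
has the same values and first derivatives on $Z$ as $\Sigma_0$. It is admissibly conjugate to $R\oplus(-R)\oplus R_0$, and hence to $\tilde R$. It remains to find an admissible diffeomorphism of $V\times W$ that conjugates $\Sigma_0$ to $\Sigma_1$ near $Z$.

\medskip
\noindent\emph{Step 5: matching near $Z$.} Average a Euclidean metric under $\Sigma_0$ and under $\Sigma_1$. The two metrics agree along $Z$. If $\exp_0$ and $\exp_1$ are their normal exponential maps, then $\psi=\exp_1\circ\exp_0^{-1}$ satisfies
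\begin{equation}\label{eq:germ}
\psi\Sigma_0=\Sigma_1\psi\ \text{ near }Z,\qquad \psi=\id\ \text{ and }\ D\psi=I\ \text{ on }Z.
\end{equation}
In (D), choose $\chi$ with $\|\chi(\psi-\id)\|_{C^1}\le\frac12$. Then $\id+\chi(\psi-\id)$ is the required diffeomorphism.

In (A) and (S), write $\omega$ for the form on $V\times W$, and $\Sigma_i^*\omega=\pm\omega$. The closed form $\psi^*\omega-\omega$ vanishes at the points of $Z$, so near $Z$ it has a primitive $\alpha=O(|w|^2)$. Replace $\alpha$ by $\frac12(\alpha\pm\Sigma_0^*\alpha)$. The Moser vector field $Y_t$, defined by $\iota_{Y_t}(\omega+t\,d\alpha)=-\alpha$, is then $\Sigma_0$-invariant and $O(|w|^2)$. Composing $\psi$ on the right with its time-one map makes $\psi$ symplectic and preserves \eqref{eq:germ}.

To extend this germ, define a vector field $\xi$ near $Z$ by $\xi\big(\frac12(z+\psi z)\big)=\psi z-z$, so that
\begin{equation}\label{eq:cayley}
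\psi=(\id+\tfrac12\xi)\circ(\id-\tfrac12\xi)^{-1}.
\end{equation}
For any $\xi$ we have $(\id+\frac12\xi)^*\omega-(\id-\frac12\xi)^*\omega=L_\xi\omega$. So our $\xi$ is symplectic. It vanishes to second order on $Z$, and hence near $Z$ it has a Hamiltonian $h$ whose derivatives of order at most $2$ vanish on $Z$. Choose $\chi$ so that the Hamiltonian field of $\chi h$ has Lipschitz constant at most $1$. With this field in place of $\xi$, formula \eqref{eq:cayley} defines a symplectic diffeomorphism of $V\times W$ that equals $\psi$ near $Z$.
\end{proof}

\subsection{Universal approximation}

Step~1 alone would not give a usable network. The reversible map $(R\oplus(-R))\Sigma$ acts by $D\T$ in the auxiliary directions, so \eqref{eq:proj} would degenerate wherever $D\T$ has the eigenvalue $-1$. The product form \eqref{eq:stable} removes this difficulty.

\begin{cor}\label{cor:universal}
In setting (A), let $K\subset\R^{2n}$ be compact. There are $r>0$ and reversible H\'enon networks $\Phi^j$ on $\R^{4n}$ such that the reversible symplectic maps $\Pi_r\Phi^j$ are defined near $K$ and converge to $\T$ uniformly on $K$, with all derivatives.
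\end{cor}

\begin{proof}
Let $B$ be a closed ball containing $K\cup S(K)$ in its interior. Choose $r$ so that \eqref{eq:stable} holds near $B\times\{|\mu|\le r\}$. By (F3), there are networks $\Phi^j$ converging to $\T\times\id$ on this set, with all derivatives. The equation for $\mu$ can be written as
\[
\mu=\tfrac12\big(\mu-\Phi^j_2(x,\mu)\big),
\]
and its right side tends to zero with all derivatives. For large $j$ and all $x\in B$, the right side is therefore a contraction of $\{|\mu|\le r\}$ into its interior. So $B\subset D_0$, and the solutions $\mu_j(x)$ tend to zero with all derivatives. It follows that $\hat\T_j\to\T$ on $B$ in the same sense. In particular $R\hat\T_j(K)\subset B$ for large $j$, so $K\subset D$.
\end{proof}

The proof also shows that these projections can be evaluated by fixed-point iteration, with contraction constants tending to zero.

\subsection{Decomposition off a small set}

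\begin{thm}\label{thm:lusin}
Let $d\ge2$ and $R\ne\id$. In any of the three settings, suppose that $\T$ preserves orientation and $\T\neq R$. For each compact $K$ there is a compact $B$ with the following property. For every $\varepsilon>0$ there is an admissible diffeomorphism $g$, supported in $B$, such that \eqref{eq:dec} holds on $K$ outside a set of Lebesgue measure less than $\varepsilon$.
\end{thm}

The two conditions on $\T$ are automatic in (A). They are also necessary for \eqref{eq:dec} to hold on a set of positive measure. Indeed, the derivatives of the two sides agree at density points of that set, and $g^{-1}Rg$ fixes only a null set. The proof rearranges small cubes, a device that goes back to \citet{Ka}; see also \citet{KPS}.

\begin{proof}
Since $S\ne\id$, the submanifold $F$ is a null set. By Fubini's theorem there is a linear form $l$ with $l(x)\ne l(Sx)$ for almost every $x$. The open sets $U_\pm=\{x:\pm(l(x)-l(Sx))>0\}$ are disjoint, are exchanged by $S$, and cover almost all of $V$.

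Use a basis $e_1,\dots,e_d$ with $Re_2=-e_2$, and let $Q=[-a,a]^d$ contain $K\cup S(K)$. By (F2), $\T$ agrees on $Q$ with an admissible $\T'$ supported in some $[-b,b]^d$, $b\ge a$. Put $L=3b$ and $w=Le_2$. Divide $Q$ into a fine grid, keep the closed cubes that lie in $U_+$ or in $U_-$, and shrink each slightly about its centre. Call their unions $C_+$ and $C_-$. The set $N=Q\setminus(C_+\cup C_-)$ can be given arbitrarily small measure, so we may assume that $N\cup S(N)$ has measure less than $\varepsilon$.

Move the cubes one at a time, in order of decreasing first coordinate. Translate a cube of $C_\pm$ by $Le_1$, then by $\pm w$, and then by $Le_1$ again. On the first leg, the cubes ahead of it in its row have already left. The second leg takes place in the otherwise empty slab $|x_1-L|\le a$. On the third leg, the cubes already in its row lie beyond its destination. So it always stays a positive distance from the other cubes. Each leg is therefore realised by an admissible flow that fixes the other cubes and is supported in $[-3L,3L]^d$: cut off a constant vector field or a linear Hamiltonian. Finally, apply a fixed compactly supported admissible map that translates $[-3L,3L]^d$ by $-2Le_1$. The result is an admissible $f$ with $f(x)=x\pm w$ on $C_\pm$.

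The map $k(z)=\T'(z+w)-w$ is the identity on $Q+w$. Hence $g=kf$ satisfies
\[
g(x)=x+w\ \text{ on }C_+,\qquad g(x)=\T x-w\ \text{ on }C_-,
\]
and its support lies in a compact set independent of $\varepsilon$. If $x\in C_+$ and $Sx\in C_-$, then $gSx=Rx-w=Rgx$. If $x\in C_-$ and $Sx\in C_+$, then $gSx=R\T x+w=Rgx$. These two cases cover $K\setminus(N\cup S(N))$.
\end{proof}

\begin{cor}\label{cor:Lp}
In setting (A), every $\T$ is a limit of reversible H\'enon networks on $\R^{2n}$ in $L^p(K)$, for each compact $K$ and each $1\le p<\infty$.
\end{cor}

\begin{proof}
Enlarge $B$ so that it is $R$-invariant and contains $K$. Then $Rg^{-1}Rg$ preserves $B$, so its $L^p(K)$-distance from $\T$ is $O(\varepsilon^{1/p})$. Now apply (F3).
\end{proof}

\section{Examples and sharpness}

In this section we work in setting (A). Here the isotopy hypothesis of \citet{V} always holds. Conjugating by translations, we can deform $S$ until it fixes the origin. Alexander's family $S(sx)/s$ then joins it to its linear part, which is symplectically conjugate to $R$. Since $\mathrm{Sp}(2n,\R)$ is connected, we obtain a smooth path $S_s$ of anti-symplectic involutions from $R$ to $S$. The maps $RS_s$ form a reversible symplectic isotopy from the identity to $\T$.

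Conversely, any anti-symplectic involution $S$ of $\R^{2n}$ defines a reversible symplectic map $\T=RS$. To find counterexamples it is therefore enough to construct involutions.

\subsection{One degree of freedom}

The planar case, which is the dimension of the experiments in \citet{V}, needs only classical tools.

\begin{prop}
For $n=1$, every $\T$ has a decomposition \eqref{eq:dec} with $g$ symplectic.
\end{prop}

\begin{proof}
Uniformise an $S$-invariant metric, sending a fixed point to the origin. Then $S$ becomes $z\mapsto c\bar z$, $|c|=1$, on the plane or the disc. After a rotation and a radial stretch, $S=R$ on $\R^2$ and $\omega=\rho\,dq\wedge dp$, where $\rho>0$ is even in $p$ and has infinite integral. Choose $\tilde\rho>0$, even in $p$, equal to $\rho$ near $0$ and to $1$ outside a compact set. Replacing $p$ by $\int_0^p\tilde\rho(q,s)\,ds$, we may assume that $\rho=1$ near $0$. In polar coordinates, let $\bar\rho(r)$ be the mean of $\rho$ over the circle of radius $r$, and put
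\[
I=\int_0^r\bar\rho(s)s\,ds,\qquad \varphi=\frac1{\bar\rho(r)}\int_0^\theta\rho(r,\theta')\,d\theta'.
\]
Then $dI\wedge d\varphi=\omega$, the function $\varphi$ is odd in $\theta$, and $I\to\infty$ as $r\to\infty$. So $g=\sqrt{2I}\,e^{i\varphi}$, which is the identity near $0$, is the required map.
\end{proof}

\subsection{Two degrees of freedom}

The next example is a symplectic and equivariant version of the increasing union of \citet{Wh}. The rescaling of embeddings and the telescope argument follow \citet{EG} and \citet{EOY}.

\begin{thm}\label{thm:four}
For $n=2$ there is a $\T$ for which no homeomorphism $g$ of $\R^4$ satisfies \eqref{eq:dec}.
\end{thm}

\begin{proof}
For a space $Y$ with an involution, let $Y^\flat$ be the orbit space of the complement of the fixed set. For $(\R^4,R)$ its fundamental group is $\Z$. We construct an anti-symplectic involution of $\R^4$ for which this group is non-abelian.

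\medskip
\noindent\emph{A self-embedding.} Let $X=(\C/2\pi\Z)\times\R^2$ be the cotangent bundle of a cylinder, with coordinates $\zeta=\theta+iy$ and $P=(P_1,P_2)$, and Liouville form $\lambda=P_1d\theta+P_2dy$. The involution $\sigma(\zeta,P)=(-\zeta,P)$ is anti-symplectic, and fixes the fibres over $0$ and $\pi$. Identify $\C$ with $\R^2$. For $t\in[0,1]$ and $s\in\R/2\pi\Z$, put
\[
c_t(s)=(4-3t)\sin s+i(\sin2s+t\cos s),\qquad \gamma_t=\big(c_t,\ c_t'/|c_t'|^2\big).
\]
The derivative $c_t'$ never vanishes, and $\gamma_t^*\lambda=ds$. Each $\gamma_t$ is an embedding in $X$. Indeed, suppose that $\gamma_t(s)=\gamma_t(s')$ with $s\ne s'$. Then $c_t'(s)=c_t'(s')$, which forces $s'=-s$, $\sin s\ne0$ and $t=0$. The condition $c_0(s)\equiv c_0(-s)$ now gives $\sin s=\pm1$ and $8\in2\pi\Z$, which is false.

Since $\gamma_t^*\lambda$ is independent of $t$, the isotopy $\gamma_t$ is induced by a compactly supported Hamiltonian isotopy of $X$. The curve $\gamma_1$ lies in $\{\theta\ne\pi\}$, which is the cotangent bundle of an open strip and so is symplectomorphic to $\R^4$. Hence $\gamma_0$ also lies in an open set $U\subset X$ symplectomorphic to $\R^4$.

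The map $\jmath(\theta+iy)=c_0(\theta)+iy\,c_0'(\theta)$ is odd, and is an orientation-preserving immersion for small $|y|$. Therefore
\[
\phi(\zeta,P)=\Big(\jmath(\zeta),\ D\jmath(\zeta)^{-\top}\big(P+(1,0)\big)\Big)
\]
is a symplectic immersion that commutes with $\sigma$. It restricts to $\gamma_0$ on the circle $\{y=0,\,P=0\}$. Let $X_r=\{|y|<r,\ |P_1|<r^2,\ |P_2|<r\}$. For small $\epsilon$, the map $\phi$ embeds the closure of $X_\epsilon$ in $U$.

The dilation $\delta(\theta,y,P_1,P_2)=(\theta,cy,c^2P_1,cP_2)$, with $c=r/\epsilon$, commutes with $\sigma$ and multiplies $\lambda$ by $c^2$. So for every $r>0$ the map $\phi_r=\delta\phi\delta^{-1}$ is an equivariant symplectic embedding $X_r\to X$. Its image is relatively compact in $\delta(U)$, which is again symplectomorphic to $\R^4$.

\medskip
\noindent\emph{Its action on fundamental groups.} The function $\cos\zeta$ identifies $X^\flat$ with $(\C\setminus\{\pm1\})\times\R^2$, and each inclusion $X_r^\flat\subset X^\flat$ is a homotopy equivalence. The fundamental group is free on small loops $a$ and $b$ around $1$ and $-1$, joined along the real segment to a base point near $1$. Since $\jmath(0)=\jmath(\pi)=0$, we have, up to a common conjugation,
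\[
\phi_*a=a,\qquad \phi_*b=waw^{-1}.
\]
Here $w$ follows $\cos c_0(s)$, $0<s<\pi$, and is closed up near $1$. The simple closed curve $c_0|_{[0,\pi]}$ in $\C$ surrounds the double zero $\pi$ of $1+\cos\zeta$, and no other zero. So $w$ winds $\pm2$ times around $-1$, and is not a power of $a$. Hence $a$ and $waw^{-1}$ do not commute, and so they freely generate a free group. Thus $\phi_*$ is injective. So is each $(\phi_r)_*$, because the dilations are equivariantly isotopic to the identity.

\medskip
\noindent\emph{The union.} We choose inductively radii $r_j$ and symplectic embeddings $\beta_j:\R^4\to X$ whose images contain the closures of $\phi_{r_j}(X_{r_j})$. Start with $r_1=1$ and any such $\beta_1$. Given $r_j$ and $\beta_j$, put $\alpha_j=\beta_j^{-1}\phi_{r_j}$ and $\Omega_j=\alpha_j(X_{r_j})$. Take a closed ball $B_j\supset\Omega_j$ about $0$ of radius at least $j$, and take $r_{j+1}$ with $\beta_j(B_j)\subset X_{r_{j+1}}$. Let $\beta$ be any embedding suitable for $r_{j+1}$. By (F2), $\beta^{-1}\phi_{r_{j+1}}\beta_j$ agrees on $B_j$ with a symplectic diffeomorphism $\Psi$ of $\R^4$. Set $\beta_{j+1}=\beta\Psi$. Then $\alpha_{j+1}\beta_j=\id$ on $B_j$, and so
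\[
\Omega_j\subset B_j\subset\Omega_{j+1},\qquad \alpha_{j+1}\phi_{r_j}=\alpha_j .
\]
The involutions $\alpha_j\sigma\alpha_j^{-1}$ therefore fit together to an anti-symplectic involution $S$ of $\bigcup_j\Omega_j=\R^4$. The inclusions $\Omega_j^\flat\subset\Omega_{j+1}^\flat$ correspond to the maps $\phi_{r_j}$, so they are injective on fundamental groups. Hence the group $\pi_1((\R^4)^\flat)$ for $S$ contains a free group of rank two.
\end{proof}

\subsection{Three or more degrees of freedom}

We now use Weinstein handle attachment and Gromov's $h$-principle for isotropic immersions, as presented by \citet{CE}. A Weinstein manifold of dimension $2n\ge6$ is \emph{flexible} if its handles of index $n$, if any, are attached along loose Legendrian links. We need the following uniqueness theorem \citep[Chapter 14 and Proposition 11.8]{CE}. Two flexible Weinstein structures on the same manifold are symplectomorphic if their symplectic forms are homotopic through non-degenerate $2$-forms. In particular, a flexible Weinstein manifold diffeomorphic to $\R^{2n}$ is symplectomorphic to $\R^{2n}$. The handles below carry out the plus construction of \citet{Ke} equivariantly.

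\begin{prop}\label{prop:fixed}
Let $M$ be a closed smooth integral homology sphere of dimension $n\ge3$. Then $M$ minus a point is diffeomorphic to the fixed set of an anti-symplectic involution of $\R^{2n}$.
\end{prop}

\begin{proof}
Choose a metric on $M$ and a $C^2$-small Morse function $f$ with a single critical point of index $n$. On $T^*M$, add the cotangent lift of $\nabla f$ to the radial field $p\,\partial_p$. The sum is a Liouville field that is gradient-like for $\frac12|p|^2+f(q)$ \citep[Chapter 11]{CE}. Both the field and the function are invariant under $\sigma(q,p)=(q,-p)$. Let $Y_0$ be the sublevel set just below $\max f$. It is a Weinstein domain with handles of index less than $n$. It deformation retracts to its fixed set, which is $M$ minus an open ball, so it is acyclic.

We attach further handles in mirror pairs. The boundary has dimension $2n-1$, and the fixed set in it has dimension $n-1$. By general position, a small contact isotopy moves any isotropic link $\Lambda$ off the fixed set, and then off its own mirror image $\sigma\Lambda$. Whenever we attach a handle with Liouville form $\lambda$ along a component of $\Lambda$, we attach a copy with Liouville form $-\lambda$ by the mirror image of the attaching map. Then $\sigma$ extends by exchanging the two handles, and the diffeomorphism type of its fixed set is unchanged.

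First attach pairs of $2$-handles along isotropic circles representing generators of $\pi_1Y_0$. The result $Y_1$ is simply connected. Its only non-zero reduced homology group is $H_2$, which has a basis of classes $e_i$ and $\sigma_*e_i$, one for each handle. The symplectic normal bundles of the circles have complex rank $n-2\ge1$. So we can choose the framings to make $c_1(e_i)=0$. As $\sigma^*c_1=-c_1$, this gives $c_1(Y_1)=0$.

The pair $(Y_1,\partial Y_1)$ is $2$-connected, so by the Hurewicz theorem each $e_i$ is represented by a map $S^2\to\partial Y_1$. Since $c_1=0$, the contact distribution pulls back to a trivial bundle of complex rank $n-1\ge2$. The bundle $TS^2\otimes\C$ is also trivial. By the $h$-principle, these maps are homotopic to isotropic immersions. After a perturbation they form an embedded link disjoint from its mirror image. Their symplectic normal bundles have $c_1=0$, so they are trivial. If $n=3$, stabilise each sphere in a small Darboux ball. Choose the balls so that they and their mirror images are disjoint and each meets only its own sphere. The union of the link and its mirror image is then loose.

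Attach pairs of $3$-handles along these spheres. The resulting domain $Y$ is flexible, simply connected and acyclic. Its boundary is simply connected, because all handles have index at most $n\le2n-3$. By the $h$-cobordism theorem, $Y$ is a ball. Its completion is therefore symplectomorphic to $\R^{2n}$. The involution extends along the Liouville flow, which adds an open collar to the fixed set.
\end{proof}

\begin{thm}\label{thm:gap}
For every $n\ge3$ there are a reversible symplectic diffeomorphism $\T$ of $\R^{2n}$, a closed ball $K$ and $\varepsilon>0$ such that
\[
\sup_K\big|\T-R\circ g^{-1}\circ R\circ g\big|>\varepsilon
\]
for every diffeomorphism $g$ of $\R^{2n}$, symplectic or not. Moreover, for this $\T$, equation \eqref{eq:stable} cannot hold on all of $V\times W$ for any $W$.
\end{thm}

\begin{proof}
Let $P_0$ be the Poincar\'e homology $3$-sphere minus an open ball, and let $M=\partial(P_0\times D^{n-2})$, with corners smoothed. This is a homology $n$-sphere, since it bounds an acyclic manifold. It retracts onto $P_0$, whose fundamental group has order $120$, so it has a connected $120$-sheeted cover. Every map $S^n\to M$ lifts to this cover, and hence has even degree. Take $S$ from Proposition~\ref{prop:fixed}, with $F=M\setminus\{*\}$, and put $\T=RS$. The fixed set of $S\times R_W$ is not simply connected, which proves the last assertion.

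Let $F_0\subset F$ be the complement in $M$ of an open ball about $*$. Let $\pi:\mathcal N\to F_0$ be the part over $F_0$ of an invariant closed tubular neighbourhood of $F$. Thus $S$ acts as $-1$ on each fibre disc. Let $\mathcal S\subset\mathcal N$ be the sphere bundle. Choose $0<\eta\le1$ so that $|Sz-z|>\eta$ for all $z$ within distance $\eta$ of $\mathcal S$. Let $K$ be a closed ball containing the $1$-neighbourhood of $\mathcal N$, let $L\ge1$ be a Lipschitz constant of $S$ on $K$, and put $\varepsilon=\eta/(nL^n)$.

Suppose that the inequality fails for some $g$. Then $S'=g^{-1}Rg$ satisfies $|S'-S|\le\varepsilon$ on $K$. Its fixed set $F'$ is a closed submanifold diffeomorphic to $\R^n$, and contains no point within distance $\eta$ of $\mathcal S$.

We claim that any fibre disc $\Delta$ transverse to $F'$ meets $F'$ in an odd number of points. To prove this, we construct a continuous map $k:\partial\Delta\to V$ with
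\[
kS=S'k,\qquad |k-\id|\le\eta,
\]
by induction over the equators of dimensions $0,1,\dots,n-1$. Put $\eta_{-1}=0$ and $\eta_j=\varepsilon+L\eta_{j-1}$, so that $\eta_{n-1}\le\eta$. Suppose that $k$ is defined on the equator of dimension $j-1$, with $|k-\id|\le\eta_{j-1}$. Extend $k-\id$ to the upper $j$-dimensional hemisphere by coning, which keeps this bound. On the lower hemisphere put $k=S'kS$. There
\[
|kz-z|\le|S'kSz-SkSz|+|SkSz-SSz|\le\varepsilon+L\eta_{j-1}=\eta_j ,
\]
and the induction is complete.

Let $m:V\to\R^n$ be the momentum component of $g$. Then $mS'=-m$ and $m^{-1}(0)=F'$. So $mk:\partial\Delta\to\R^n\setminus\{0\}$ is odd, and has odd degree by Borsuk's theorem. The straight-line homotopy from $k$ to the inclusion avoids $F'$. Hence $m|_{\partial\Delta}$ also has odd degree, which proves the claim.

Finally, choose a smooth map $\kappa:M\to M$ that sends a neighbourhood of $M\setminus\operatorname{int}F_0$ to $*$, and is the identity on a non-empty open set $O\subset\operatorname{int}F_0$ with $\kappa^{-1}(O)=O$. Define a map from the sphere $F'\cup\{\infty\}$ to $M$ as $\kappa\pi$ on $F'\cap\mathcal N$ and as $*$ elsewhere. It is smooth, because $F'\cap\mathcal N$ is compact and its frontier in $F'$ lies over $\partial F_0$. By the claim, a regular value in $O$ has an odd number of preimages. So we have a map $S^n\to M$ of odd degree, a contradiction.
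\end{proof}

Theorem~\ref{thm:gap} shows that, for $n\ge3$, the auxiliary variables cannot be omitted from Corollary~\ref{cor:universal}, and the neighbourhood in Theorem~\ref{thm:stable} cannot be the whole space. It also shows that the exceptional set in Theorem~\ref{thm:lusin} cannot be removed, and that Corollary~\ref{cor:Lp} fails for $p=\infty$.

\section{Conclusion}

We have replaced the decomposition theorem of \citet{V} by statements that hold for every symplectic map with a linear anti-symplectic reversing symmetry. The original networks are universal in $L^p$ for finite $p$. With $n$ auxiliary degrees of freedom and a symmetric projection they become universal with all derivatives on compact sets. The projected maps keep both structures exactly on their open domains of definition. The global decomposition without auxiliary variables holds for all targets exactly when $n=1$.

Two questions are left open. We do not know the least number of auxiliary degrees of freedom in Theorem~\ref{thm:stable}(a), which lies between $1$ and $n$ for $n\ge2$. We also do not know whether the unmodified networks are uniformly dense on compact sets when $n=2$.

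\end{document}
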